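# Error Floors of Neural Bayesian Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifying a static state from repeated observations is the simplest filtering problem, and a particle filter can fail at it permanently once its particles agree. *Neural Bayesian Filtering* (NBF) regenerates its particles from a model trained on the filter's own sets, but its convergence theory fixes the horizon and lets the number of particles grow. We fix the number of particles $n$, assume perfect training, and ask whether NBF eventually learns one static bit from a symmetric sensor. The answer depends on the tail of the likelihood ratio. If the ratio is bounded, the error over long episodes is $\Theta(1/n)$. Under Gaussian noise it is $\exp(-nD+O(\log^2 n))$, where $D$ is the KL divergence of one observation, so no finite $n$ learns the bit. If the ratio has a power-law tail of index $\kappa$, the error vanishes once $n\ge4\kappa^2$, and three particles can suffice. The polynomial, exponential, and vanishing regimes persist when the generator may depend on time.

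## 1 Introduction

Many filtering problems contain a quantity that never changes, such as the class of a target or a parameter of the dynamics. An exact Bayesian filter identifies it as observations accumulate. A filter with a fixed budget must carry that evidence through an unbounded number of lossy updates.

Classical methods give two contrasting answers. Resampling cannot restore a value that has left a particle set, so particle filters degenerate on static components (Kantas et al., 2015). Tests designed for finite memory do much better. Under Gaussian noise, storing a single decision is enough to drive the error to zero (Cover, 1969).

Neural Bayesian Filtering (Solinas et al., 2025) passes information between steps through particles, but draws them afresh from a learned generator. A value that has left the set can therefore return. The generator is trained only to predict the state from the current set, so nothing rewards it for making the next set informative. Solinas et al. prove consistency as $n\to\infty$ over a fixed horizon, and leave open how much information the sets lose at finite $n$.

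We ask whether a perfectly trained NBF with a fixed number of particles ever identifies a static state. For a binary state we find three regimes, in which the long-run error is polynomial in $n$, exponential in $n$, or zero. For Gaussian noise we determine the exponent and the whole learning curve. In that case any fixed number of exact posterior samples is eventually worse than one stored decision. When the log-likelihood ratio has a log-concave density, finitely many particles suffice exactly when the likelihood ratio has an infinite moment.

## 2 Background

### 2.1 Neural Bayesian Filtering

At step $t$, NBF samples $n$ particles from its generator, moves them through the dynamics, and weights them using the observation $y_t$. The weighted set $S_t$ is encoded and conditions the generator at the next step. Training scores the generator against the realized state while holding the sets fixed.

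Proposition 4.1 of Solinas et al. (2025) writes the log loss as the entropy of the exact belief, plus the information lost by the set, plus a model error. The model error vanishes when the generator returns the **set posterior** $p(\cdot\mid S_t)$. We study the loss that remains in that case. Later work applies NBF to planning (Solinas et al., 2026) and trains ensemble filters with proper scoring rules (Bach et al., 2026).

### 2.2 Learning with Finite Memory

**Finite-state tests** choose their update rule to minimize the final error. If the likelihood ratio ranges over $[1/B,B]$, time-invariant tests with $n+1$ states have optimal error $1/(1+B^n)$ (Hellman and Cover, 1970). Time-varying tests with four states can reach zero error even for bounded ratios (Cover, 1969). Bounded memory alone therefore does not explain the floors we find.

**Social learning** studies agents who each optimize their own decision. Unbounded likelihood ratios give asymptotic learning (Smith and Sørensen, 2000), even when each agent sees only the preceding decision (Acemoglu et al., 2011). Our upper bounds adapt the improvement argument of the latter paper, with an added cost for sampling. For Gaussian signals and fully observed decisions, Hann-Caruthers et al. (2018) show that the public log-odds grow like $2\sqrt{D\log t}$.

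**Sampling models** are closest to NBF. Agents on a finite network who exchange posterior samples and remember all of them reach the exact posterior (Deshpande et al., 2022). Chains of sampling learners without new evidence forget (Griffiths and Kalish, 2007) unless their sample sizes grow (Chazelle and Wang, 2016). Prystawski et al. (2025) observe plateaus in chains that pass beliefs through a fixed rate-limited channel. In NBF the meaning of a set depends on how all earlier sets were decoded, which makes the dynamics nonlinear. We know of no earlier analysis of its error floor.

## 3 Filtering a Static State

We study NBF with $n\ge2$ particles under the following assumptions.

- **(S1)** *Static state.* The state $x\in\{0,1\}$ is uniform and never changes. Given $x$, the observations are i.i.d. with law $\mathcal Y_x$.
- **(S2)** *Symmetric sensor.* The laws $\mathcal Y_0\ne\mathcal Y_1$ are mutually absolutely continuous. The ratio $L=d\mathcal Y_1/d\mathcal Y_0$ has under $\mathcal Y_1$ the law that $1/L$ has under $\mathcal Y_0$.
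- **(S3)** *Informative weights.* The set $S_t$ determines $y_t$.

Assumption (S3) is the hypothesis of Lemma A.1 of Solinas et al. (2025), and holds for residual weights. We write $\mathbb P_x$ and $\mathbb E_x$ for probability and expectation given the state.

Let $K_t$ count the particles equal to 1, so that $S_t$ is equivalent to $(K_t,y_t)$. With zero model error at every step, NBF is the process
$$\beta_0=\tfrac12,\qquad K_t\sim\mathrm{Bin}(n,\beta_{t-1}),\qquad \beta_t=\mathbb P(x=1\mid K_t,y_t).$$
We call this generator *clocked*, since it may depend on $t$. Section 4.2 treats a generator shared by all steps.

Let $p_t$ and $q_t$ be the laws of $K_t$ under states 0 and 1, and let $o_t(k)=q_t(k)/p_t(k)$. The odds of $\beta_t$ are $o_t(K_t)L(y_t)$, so
$$p_{t+1}(j)=\sum_i p_t(i)P(o_t(i),j),\qquad q_{t+1}(j)=\sum_i q_t(i)Q(o_t(i),j),\tag{1}$$
where
$$P(o,j)=\binom nj\mathbb E_0\frac{(oL)^j}{(1+oL)^n},\qquad Q(o,j)=\binom nj\mathbb E_1\frac{(oL)^j}{(1+oL)^n}.$$

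The filter's error probability is $R_t=\mathbb E\min(\beta_t,1-\beta_t)$. The information lost by the set is $\mathrm H(x\mid S_t)-\mathrm H(x\mid y_{1:t})$. The second entropy tends to zero, and the first lies between $R_t$ and the binary entropy of $R_t$. Our bounds on $R_t$ therefore also bound the long-run information loss.

## 4 Learning with Finitely Many Particles

Suppose that all particles agree and that the odds against them are a small number $o$. An observation with $L>1/o$ can correct a mistake. Regeneration can create one, by placing half of the new particles on the other state, and this has probability roughly $o^{n/2}$. The results below make this competition precise. All proofs are in Appendix A.

### 4.1 Error Floors of NBF

**Proposition 4.1 (Finite moments prevent learning).** *If $\mathbb E_0L^{\lfloor n/2\rfloor+2}<\infty$, then $\inf_tR_t>0$.*

Gaussian likelihood ratios have all moments, and we can locate their floor.

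**Theorem 4.2 (Gaussian sensors).** *Let $\mathcal Y_x=\mathcal N(\mu_x,\sigma^2I)$ and $D=\|\mu_1-\mu_0\|^2/(2\sigma^2)$. Uniformly over $n\ge2$ and $t\ge1$,*
$$\log\frac1{R_t}=\min\Big\{2\sqrt{D\log t},\ nD\Big\}+O(\log^2n),$$
*with a constant that depends only on $D$.*

The exponential floor depends on rare, strong observations. Without them the floor is polynomial.

**Theorem 4.3 (Bounded sensors).** *Let $V$ be the total variation distance between $\mathcal Y_0$ and $\mathcal Y_1$. Every sensor satisfies*
$$\frac1T\sum_{t=1}^TR_t\le\frac1{V^2}\Big(\frac{\log2}T+\frac1{n+1}\Big).$$
*If $1/B\le L\le B$, then $R_t\ge\frac{B-1}{16B^{14}}\,n^{-1-9\log_2B}$ for every $t$.*

Heavier tails remove the floor altogether.

**Theorem 4.4 (Heavy-tailed sensors).** *Suppose that $z^\kappa\,\mathbb P_0(L>z)$ is nondecreasing in $z>0$ for some $\kappa>1$. If $\lceil n/2\rceil>\kappa^2+(\kappa-1)^2$, then $R_t=O(t^{-1/(\kappa-1)})$.*

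**Corollary 4.5 (Learnability).** *Suppose that $\log L$ has a log-concave density under $\mathcal Y_0$, and let $\kappa=\sup\{r:\mathbb E_0L^r<\infty\}$. Then $R_t\to0$ for some finite $n$ if and only if $\kappa<\infty$. Every $n\ge4\kappa^2$ suffices, and no $n<2\kappa-4$ does.*

### 4.2 Training Without a Clock

Solinas et al. (2025) train one generator on the loss averaged over an episode. Fix an episode length $T$, and start from $\beta_0=1/2$. A *shared* generator minimizes the log loss averaged over steps $1,\dots,T$ on the sets that it produces itself. It outputs the odds $L(y_t)\,\bar q(K_t)/\bar p(K_t)$, where $\bar p$ and $\bar q$ are the time-averaged laws of its own counts under the two states.

We consider symmetric shared generators, for which $\bar q(k)=\bar p(n-k)$. One exists by Brouwer's theorem, applied to the laws $\bar p\ge\mathrm{Bin}(n,1/2)/T$.

**Theorem 4.6 (Shared generators).** *Let $R_\infty$ be any limit point, as $T\to\infty$, of the average error of symmetric shared generators.*

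1. *If $1/B\le L\le B$, then $c_B/n\le R_\infty\le1/(V^2(n+1))$ for a constant $c_B>0$.*
2. *For Gaussian sensors, $R_\infty=\exp(-nD+O(\log^2n))$.*
3. *Under the hypotheses of Theorem 4.4, $R_\infty=0$.*

## 5 Examples

**Additive noise.** The exact filter has error $\exp(-tD/4+o(t))$ after $t$ Gaussian observations. On the exponential scale, NBF with unlimited data is therefore as accurate as the exact filter with $4n$ observations. Any informative symmetric quantization of the sensor to finitely many values bounds $L$, and makes the floor polynomial.

**A fading target.** A target occupies one of two radar cells. The returned powers are independent exponentials, with mean $1+s$ in the occupied cell and mean 1 in the other. Then $\log L$ is $s/(1+s)$ times their difference, which has a log-concave density with $\kappa=1+1/s$. At $s=3$, three particles give error $O(t^{-3})$. At $s=1$, eleven particles give $O(t^{-1})$. At $s=0.01$, no $n<198$ learns the cell.

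**Scaling with state dimension.** Let the state consist of $d$ independent bits with independent copies of one sensor. By induction on $t$ the set posterior factors over the bits, so the clocked filter gets $dR_t$ bits wrong on average. Keeping the long-run average below one requires $d^{\Theta(1)}$ particles for bounded sensors and $(1+o(1))D^{-1}\log d$ for Gaussian sensors. A constant number suffices for the fading target.

## 6 Limitations

We treat binary states, their independent products, and symmetric sensors. We assume exact training, so the results describe the update and the objective and say nothing about optimization error. The Gaussian floor is reached only after $\exp((1+o(1))Dn^2/4)$ steps. For large $n$, the first term in Theorem 4.2 is the relevant one.

Two quantitative gaps remain. For bounded sensors we prove the order $1/n$ for shared generators, but only a polynomial lower bound for clocked ones. For heavy-tailed sensors we place the smallest sufficient $n$ between $2\kappa-4$ and $\lceil4\kappa^2\rceil$, and do not determine it.

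## 7 Conclusion

Regeneration lets NBF recover from a unanimous mistake, and also lets it abandon a correct answer. Perfect training does not remove the second effect. The tail of the likelihood ratio decides which effect wins, and hence whether a fixed particle budget yields polynomial, exponential, or vanishing error.

## A Proofs

We call a value of $K_t$ a *level*. The summands in Eq. 1 are the *$p$-mass* and *$q$-mass* that level $i$ *sends* to level $j$. Let $\bar R_t=\frac12\sum_k\min(p_t(k),q_t(k))$ be the Bayes error given $K_t$ alone. Set
$$m_k=\mathbb E_0L^k,\qquad r_k=m_{k+1}/m_k,\qquad\gamma=Q(1,0).$$
Then $\mathbb E_1L^k=m_{k+1}$, and $1=r_0\le r_1\le\cdots$ wherever these are finite.

**Lemma A.1 (Structure of the counts).** *For every $t\ge1$:*

*(a) $q_t(k)=p_t(n-k)$, $(k+1)p_t(k+1)=(n-k)q_t(k)$, and $o_t$ is nondecreasing. In particular, $o_t(k)\le1$ for $k\le n/2$, and majority vote with fair ties attains $\bar R_t$.*

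*(b) $R_t\le\bar R_t$ and $R_{t-1}\le\bar R_t\le2R_{t-1}$. Also $1-p_t(0)\le2n\bar R_t$.*

*(c) $q_t(0)\le\bar R_t\le\sum_{k\le n/2}q_t(k)\le2\bar R_t$, and $q_{t+1}(0)\ge\gamma\bar R_t$.*

*Proof.* By (S2), $Q(1/o,n-j)=P(o,j)$, so the first identity follows by induction. The odds $O$ of $\beta_{t-1}$ are the likelihood ratio of $S_{t-1}$. With $M_k=\mathbb E_0[O^k(1+O)^{-n}]$ we therefore have $p_t(k)=\binom nkM_k$ and $q_t(k)=\binom nkM_{k+1}$. This gives the second identity, a binomial form of the formula of Robbins (1956). By Cauchy–Schwarz, $M_{k+1}/M_k$ is nondecreasing.

For (b), $K_t$ is a function of $S_t$ and a randomized function of $S_{t-1}$. Under either state, one particle differs from $x$ with probability $2\mathbb E[\beta_{t-1}(1-\beta_{t-1})]\le2R_{t-1}$. Guessing that particle bounds $\bar R_t$, and a union bound over particles bounds $1-p_t(0)$. Part (c) follows from (a), since $Q(o,0)\ge\gamma$ for $o\le1$. ∎

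The error itself need not be monotone. The next lemma tracks the mass of mistakes instead, counting each level only up to about the amount that level 0 supplies. Define
$$w_k(v)=\binom nkv^{k+1}m_{k+1},\qquad
\Lambda_h=\max\Big\{r_{h+1},\ \max_{1\le i\le j\le h}\frac{m_{i+1}\,r_i^{\,j+1-i}\,m_{j+2-i}}{m_{j+1}}\Big\}.$$
Taking $i=j=h$ shows that $\Lambda_h\ge m_2r_h$.

**Lemma A.2 (Barrier).** *Let $1\le h\le\lfloor n/2\rfloor$, $m_{h+2}<\infty$, and $0<\epsilon\le\gamma/(100n^3\Lambda_h)$. Then $R_t\ge\gamma^2\epsilon/8-t\,w_h(\epsilon)$ for all $t\ge1$. If $h=\lfloor n/2\rfloor$, then $R_t\ge\gamma^2\epsilon/8$.*

*Proof.* Put $\eta=1/(4n)$, $\zeta=1/(100n^2)$, $\chi=(1-\zeta)^2$, and $\delta=\gamma^2\epsilon/2$. Then $n\epsilon\Lambda_h\le\gamma\zeta$, so
$$w_{k+1}(v)\le\zeta w_k(v)\qquad(k<h,\ v\le\epsilon).\tag{2}$$
For $t\ge2$ define
$$\Psi_t=q_t(0)+\sum_{k=1}^h\min\big\{q_t(k),\ (1+\eta)w_k(o_{t-1}(0))\big\}.$$
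We claim that whenever $\Psi_{t+1}<\delta$,
$$\Psi_{t+1}\ge\Psi_t-2w_h(\epsilon),\quad\text{and}\quad\Psi_{t+1}>\Psi_t\ \text{ if }h=\lfloor n/2\rfloor.\tag{3}$$
The lemma follows by induction, because $\Psi_2\ge\gamma/2\ge\delta$ and $\Psi_{t+1}\le4R_t$.

*Mass from unanimous sets.* Suppose $\Psi_{t+1}<\delta$. Two applications of Lemma A.1(c) give $\bar R_t,\bar R_{t-1}\le\epsilon/2$. Hence $p_{t-1}(0),p_t(0)\ge1-\zeta$, and both $u=o_{t-1}(0)$ and $v=o_t(0)$ are at most $\epsilon$. Keeping only level 0 in Eq. 1 and using $(1+z)^{-n}\ge1-nz$ gives
$$p_t(k)\ge\frac{\chi\,w_k(u)}{u\,r_k},\qquad q_t(k)\ge\chi\,w_k(u)\qquad(0\le k\le h).\tag{4}$$
In particular, $v\ge q_t(0)\ge\chi u$.

If $h=\lfloor n/2\rfloor$, level $n$ sends the further $q$-mass $p_{t-1}(0)P(u,n-h)$ to level $h$. This is at least $\chi w_h(u)$. Indeed, for odd $n$ we have $P(u,h+1)=uQ(u,h)$, and for even $n$ the first estimate in Eq. 4 applies with $ur_h\le1$. The same holds one step later, so in this case
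$$q_t(h)\ge2\chi w_h(u),\qquad q_{t+1}(h)\ge2\chi w_h(v).\tag{5}$$

Let $k^*$ be the first level in $1,\dots,h$ with $q_t(k)>(1+3\eta)w_k(u)$, or $h+1$ if there is none. By Eq. 5, $k^*\le h$ when $h=\lfloor n/2\rfloor$.

*Levels below $k^*$.* For $1\le i<k^*$, Eq. 4 and $u\le v/\chi$ give
$$o_t(i)\le(1+1/n)\,v\,r_i,\qquad q_t(i)\le2w_i(v).$$
A binomial mass function $\pi$ with odds $O$ satisfies $\pi(k)=O^l\pi(k-l)\binom nk/\binom n{k-l}$, and the last ratio decreases in $k$. Under state 1, a level with odds $o$ therefore moves to a level $\ge j$ with probability at most
$$o^l\,m_{l+1}\binom nj\Big/\binom n{j-l}\qquad(0\le l\le j).$$
Fix $1\le j\le h$, and consider the $q$-mass sent to levels $\ge j$.

- Level 0 sends at most $w_j(v)$, by taking $l=j$.
- A level $i<k^*$ with $1\le i\le j$ sends at most $2e\,nv\Lambda_h\,w_j(v)\le2e\zeta w_j(v)$, by taking $l=j+1-i$.
- A level $j<i<k^*$ holds at most $2\zeta w_j(v)$ in total, by Eq. 2.

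The sum is at most $(1+\eta)w_j(v)$, which is the cap of level $j$ in $\Psi_{t+1}$. So $\Psi_{t+1}$ counts all the $q$-mass from levels below $k^*$, except for at most $2w_h(\epsilon)$ sent above $h$. If $h=\lfloor n/2\rfloor$, Eq. 5 shows that level $h$ contributes its full cap. That cap covers everything these levels send to levels $\ge h$, so nothing is lost.

*Levels from $k^*$ upward.* Suppose $k^*\le h$, and write $w=w_{k^*}(u)$ and $o=o_t(k^*)\le1$. By Eq. 2, these levels contribute less than $(1+2\eta)w$ to $\Psi_t$. Level $k^*$ sends $q_t(k^*)Q(o,0)$ to level 0, which has no cap.

If $o\le2ur_{k^*}/\gamma$, then $Q(o,0)\ge1-nom_2\ge1-2\zeta$, so this mass is at least $(1+3\eta)(1-2\zeta)w$. Otherwise Eq. 4 gives $q_t(k^*)=o\,p_t(k^*)\ge2\chi w/\gamma$, so it is at least $2\chi w$. Both amounts exceed $(1+2\eta)w$, which proves Eq. 3. ∎

**Proof of Proposition 4.1 (Finite moments prevent learning).** Apply Lemma A.2 with $h=\lfloor n/2\rfloor$. ∎

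For the Gaussian upper bound we compare the gain from an observation with the loss from regeneration. Let $G(o)=\mathbb E_0(oL-1)_+$, which is convex and increasing with $G(0)=0$. Under state 0, $\log L\sim\mathcal N(-D,2D)$, so there is a constant $C_1$ with
$$G(e^{-a})\ge\mathbb P_0(a+1\le\log L\le a+2)\ge4e^{-(a+C_1)^2/(4D)}\qquad(a\ge0).\tag{6}$$
Constants in the next two proofs depend only on $D$.

**Lemma A.3 (Stalling).** *For a Gaussian sensor, let $h=\lfloor n/2\rfloor$ and $\Sigma_t=\sum_{k\le h}p_t(k)G(o_t(k))$. If $\Sigma_t<4p_t(h)$, then $\bar R_t\le n^Ce^{-nD}$.*

*Proof.* By enlarging $C$ we may assume that $n$ is large. Drop the index $t$, and for $k\le h$ set
$$a_k=-\log o(k),\qquad s_k=\log\frac{p(k)}{p(h)},\qquad\ell_k=\log\frac{n-k}{k+1}.$$
By Lemma A.1, $a_k$ is nonnegative and nonincreasing. That lemma, the hypothesis, and Eq. 6 give
$$s_k=s_{k+1}+a_k-\ell_k\quad(k<h),\qquad s_k\le\frac{(a_k+C_1)^2}{4D}.\tag{7}$$

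*Starting level.* Let $\rho_*=2+2(C_1+\log3)/D$, and choose an integer $J$ with $Je^{-1}G(e^{-D\rho_*^2-1})\ge4$. For large $n$ we have $h-J\ge n/3$, and the positive numbers $\ell_k$ with $h-J\le k<h$ sum to at most 1. On this range $s_k\ge a_k-1\ge-1$. If $s_k\le D\rho_*^2$ throughout the range, these $J$ levels alone would give $\Sigma\ge4p(h)$. So some $k_1\in[h-J,h)$ has $s_{k_1}>D\rho_*^2$.

*Descent to level 0.* Write $\rho_k=\sqrt{s_k/D}$ and $d_k=1+(C_1+\ell_k)/D$. When $s_{k+1}\ge0$, Eq. 7 gives $a_k\ge a_{k+1}\ge2D\rho_{k+1}-C_1$, and hence $s_k\ge D[(\rho_{k+1}+1)^2-d_k]$. Whenever $d_k\le\rho_{k+1}/2$, it follows that
$$\rho_k\ge\rho_{k+1}+1-d_k/\rho_{k+1}\ge\rho_{k+1}+\tfrac12.$$
This condition holds for all $k<k_1$ by downward induction. For $k\ge n/4$ we have $\ell_k\le\log3$, so $d_k\le\rho_*/2$. For $k<n/4$ we have $d_k=O(\log n)$ and already $\rho_{k+1}\ge n/25$.

Thus $\rho_k\ge\rho_*+(k_1-k)/2$, and $\sum_{k<k_1}d_k/\rho_{k+1}=O(\log n)$. We obtain $\rho_0\ge n/2-O(\log n)$, and Eq. 7 gives $a_0\ge nD-O(\log n)$.

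*Error.* The sequence $s_k$ decreases up to $k_1$, and $s_k\le s_{k_1}+1$ for $k_1\le k\le h$. So for $1\le k\le h$,
$$q(k)\le p(k)\le e\,p(1)=e\,n\,q(0).$$
Since $q(0)\le e^{-a_0}$, Lemma A.1(c) completes the proof. ∎

**Proof of Theorem 4.2 (Gaussian sensors).**

*Lower bound on the error.* Here $m_k=e^{Dk(k-1)}$ and $r_k=e^{2Dk}$. Therefore $m_{i+1}r_i^lm_{l+1}=m_{i+l+1}$ and $\Lambda_h=e^{2D(h+1)}$. Also
$$\gamma\ge e^{-1}\mathbb P_1(L\le1/n)=e^{-O(\log^2n)}.$$
Apply Lemma A.2 with
$$h=\min\big\{\lfloor n/2\rfloor,\ \lfloor\sqrt{(\log t)/D}\rfloor+1\big\},\qquad\epsilon=\frac{\gamma^3}{100n^3\Lambda_h}.$$
If $h<\lfloor n/2\rfloor$, then $t\le e^{Dh^2}$, and
$$t\,w_h(\epsilon)\le t\,\epsilon\,(\gamma^3/100)^h\,e^{-Dh(h+1)}\le\gamma^2\epsilon/16.$$
In either case $R_t\ge\gamma^2\epsilon/16$. So $\log(1/R_t)\le2Dh+O(\log^2n)$, as required.

*Upper bound on the error.* Now let $h=\lfloor n/2\rfloor$. We have $R_t=\frac12\sum_k\mathbb E_0\min(p_t(k),q_t(k)L)$. Each summand is at most $\min(p_t(k),q_t(k))$, and for $k\le h$ it is smaller by exactly $p_t(k)G(o_t(k))$. Hence $\bar R_t-R_t\ge\Sigma_t/2$.

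Next condition on $\beta_{t-1}=\beta$, and let $\pi$ be the $\mathrm{Bin}(n,\beta)$ mass function. If $\beta<1/2$, majority vote has excess error at most $(1-2\beta)\sum_{k\ge n-h}\pi(k)$. Successive terms of this sum have ratio at most $\beta/(1-\beta)$, so the excess is at most $\pi(n-h)\le\pi(h)$. If $\beta>1/2$, the same argument on the lower tail gives $\pi(h)$, and at $\beta=1/2$ there is no excess. So $\bar R_t-R_{t-1}\le\mathbb P(K_t=h)\le p_t(h)$.

Jensen's inequality gives $\Sigma_t\ge G(\sum_{k\le h}q_t(k))\ge G(R_t)$. Together with Lemma A.3, these bounds show that
$$R_t>n^Ce^{-nD}\quad\Longrightarrow\quad R_{t-1}\ge R_t+G(R_t)/4.\tag{8}$$
If the left side holds at $t$, it therefore holds at every earlier step, and $1/2=R_0\ge tG(R_t)/4$. Eq. 6 then gives $\log(1/R_t)\ge2\sqrt{D\log t}-C_1$. ∎

**Proof of Theorem 4.3 (Bounded sensors).**

*Upper bound.* If $K\sim\mathrm{Bin}(n,\beta)$, then $\mathbb E[1/(K+1)]\le1/((n+1)\beta)$, and likewise for $n-K$. By Jensen's inequality, predicting with Laplace's rule $(K+1)/(n+2)$ in place of $\beta$ costs at most $\log\frac{n+2}{n+1}$ in expected log loss. So $\mathrm H(x\mid K_t)\le\mathrm H(x\mid S_{t-1})+1/(n+1)$.

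From a prior $\alpha$, Pinsker's inequality shows that one observation carries at least $2V^2\alpha(1-\alpha)\ge V^2\min(\alpha,1-\alpha)$ nats about $x$. Hence
$$\mathrm H(x\mid S_t)\le\mathrm H(x\mid S_{t-1})+\frac1{n+1}-V^2R_t,\tag{9}$$
and summing over $t$ gives the first claim.

*Lower bound.* Set
$$\mu=1-\frac1B,\qquad g_k=B^3k^{3\log_2B},\qquad c=\frac\mu{4B^2n},\qquad\epsilon=\frac\mu{4n(Bg_n)^3},$$
and define
$$\Phi_t=q_t(0)+\sum_{k\ge1}\min\Big\{q_t(k),\ \tfrac12\big(q_t(k)+g_k\,o_t(0)\,p_t(k)\big),\ c\,p_t(k)\Big\}.$$
Then $\min(o_t(0),c)\le\Phi_t\le2\bar R_t$.

Write $o_i=o_t(i)$ and $v=o_0$, and let $p^{ij},q^{ij}$ be the masses sent from $i$ to $j$. The ratio $q^{ij}/p^{ij}$ lies in $[o_i/B,Bo_i]$, so $o_{t+1}(0)\ge v/B$. If $v>\epsilon$, this gives $\Phi_{t+1}\ge\epsilon/B$. We show below that $\Phi_{t+1}\ge\Phi_t$ if $v\le\epsilon$. Since $\Phi_1\ge c$, it follows that $\Phi_t\ge\epsilon/B$ for all $t$. Thus $R_t\ge\epsilon/(4B)$, which is the stated bound.

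Assume $v\le\epsilon$. With $o_{t+1}(0)$ held fixed, each term of $\Phi_{t+1}$ is a minimum of nonnegative linear functions of the incoming masses. It is therefore superadditive, and we can treat three groups of sources separately.

*High levels, with $o_i\ge2Bc$.* These have $q^{ij}\ge2c\,p^{ij}$ for all $j$. Level $i$ therefore contributes at least $c\,p_t(i)$ to $\Phi_{t+1}$, which covers its term in $\Phi_t$.

*Middle levels, with $i\ge1$ and $Bg_iv<o_i<2Bc$.* The term of level $i$ in $\Phi_t$ is at most $(1-\mu/2)q_t(i)$. It sends at least $(1-nBo_i)q_t(i)\ge(1-\mu/2)q_t(i)$ to level 0.

*Low levels, with $i=0$ or $o_i\le Bg_iv$.* Let $p^j,q^j$ be the total masses they send to a level $j\ge1$. All of $q^j$ is counted if $q^j\le c\,p^j$ and $q^j\le(g_jv/B)p^j$. The first inequality holds because $B^2g_nv\le c$.

For the second, $g_{2i}=B^3g_i$ gives $q^{ij}\le(g_jv/B)p^{ij}$ for low levels $1\le i\le j/2$. Level 0 satisfies the stronger bound $Bq^{0j}\le(g_jv/B)p^{0j}$. Now let $i>j/2$ be low. Lemma A.1(a) gives $q_t(i)\le(no_i)^iq_t(0)$, and $Q(o,j)/o^j$ decreases in $o$, so
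$$\frac{q^{ij}}{q^{0j}}\le(no_i)^i\Big(\frac{o_i}v\Big)^{2i}\le\big(nv(Bg_n)^3\big)^i\le\Big(\frac\mu4\Big)^i.$$
These ratios sum to at most $B-1$, so the slack from level 0 absorbs them. ∎

**Proof of Theorem 4.4 (Heavy-tailed sensors).** Let $a=\lceil n/2\rceil$. For even $n$, breaking ties fairly is equivalent to discarding a random particle. In either case we may therefore take the majority of $2a-1$ particles. Generate them from independent uniforms, whose median is $U\sim\mathrm{Beta}(a,a)$. The vote is 1 when the posterior odds exceed $W=U/(1-U)$.

Put $\Gamma(o)=\mathbb E_0[(oL-1)\mathbf 1\{oL>W\}]$. The contribution of level $k$ at time $t$ to $2\bar R_{t+1}$ is
$$p_t(k)\,\mathbb P_0(o_t(k)L>W)+q_t(k)\,\mathbb P_1(o_t(k)L\le W)=q_t(k)-p_t(k)\,\Gamma(o_t(k)).$$
Levels $k$ and $n-k$ contribute equally.

Let $\bar F(z)=\mathbb P_0(L>z)$ and $w_0=(\kappa-1)/\kappa$. For every $w>0$,
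$$\begin{aligned}
\mathbb E_0[(oL-1)\mathbf 1\{oL>w\}]&=(w-1)\bar F(w/o)+\int_w^\infty\bar F(z/o)\,dz\\
&\ge\Big(\frac w{w_0}-1\Big)\bar F(w/o)\ \ge\ \Big(\frac w{w_0}-1\Big)\Big(\frac{w_0}w\Big)^\kappa\bar F(w_0/o).
\end{aligned}$$
Both inequalities use the tail hypothesis. The last holds on either side of $w_0$, because the first factor changes sign there. Averaging over $W$ gives
$$\Gamma(o)\ge w_0^\kappa\,\bar F(w_0/o)\,\big(\mathbb EW^{1-\kappa}/w_0-\mathbb EW^{-\kappa}\big).$$
The moments are finite since $a>\kappa$, and the Beta integral gives
$$\frac{\mathbb EW^{1-\kappa}}{\mathbb EW^{-\kappa}}=\frac{a-\kappa}{a+\kappa-1}.$$
This exceeds $w_0$ exactly when $a>\kappa^2+(\kappa-1)^2$.

For $o\le1$ we have $\bar F(w_0/o)\ge o^\kappa\bar F(w_0)$, and $\bar F(w_0)>0$ because $\mathbb E_0L=1$. So $\Gamma(o)\ge c\,o^\kappa$ for some $c>0$. By Jensen's inequality,
$$\bar R_t-\bar R_{t+1}\ge\frac c2\sum_{k\le n/2}p_t(k)\,o_t(k)^\kappa\ge\frac c2\,\bar R_t^{\,\kappa}.\tag{10}$$
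Hence $\bar R_t^{\,1-\kappa}$ grows by at least $c(\kappa-1)/2$ at every step. ∎

**Proof of Corollary 4.5 (Learnability).** Proposition 4.1 covers $\kappa=\infty$ and $n<2\kappa-4$. A log-concave density has a nondecreasing hazard rate. If $\kappa<\infty$, the hazard rate of $\log L$ tends to $\kappa$ and so never exceeds it. This says that $z^\kappa\bar F(z)$ is nondecreasing, and $\mathbb E_0L<\infty$ then forces $\kappa>1$. Theorem 4.4 applies to every $n\ge4\kappa^2$. ∎

**Proof of Theorem 4.6 (Shared generators).**

*Reduction to fixed points.* Let $\mathcal F$ be the map $p_t\mapsto p_{t+1}$ of Eq. 1, with $q_t(k)=p_t(n-k)$. It extends continuously to the closed simplex, since the summand for level $i$ is at most $p_t(i)$. Averaging a shared generator's transitions over the episode gives $\|\mathcal F(\bar p)-\bar p\|_1\le2/T$. Its average error is $\frac12\sum_k\mathbb E_0\min(\bar p(k),\bar q(k)L)$, which is continuous in $\bar p$. So $R_\infty$ is the error of a fixed point $(p,q)$.

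If $R_\infty>0$, some level has positive mass under both states, and then $p=\mathcal F(p)$ is positive everywhere. The one-step inequalities above do not use the initial condition, so they apply to this constant solution of Eq. 1. Eq. 10 then gives a contradiction in case 3, and Eqs. 9 and 8 give the upper bounds in cases 1 and 2.

In case 2, take $h=\lfloor n/2\rfloor$ and $\epsilon=\gamma/(100n^3\Lambda_h)$. The strict inequality in Eq. 3 forces $\Psi\ge\delta$ at a positive fixed point. Hence $R_\infty\ge\gamma^2\epsilon/8=\exp(-nD-O(\log^2n))$. It remains to show that $R_\infty>0$ in cases 1 and 2, and to prove the lower bound in case 1.

*Positivity.* We follow the idea of Hellman and Cover (1970) that comparable transition probabilities force comparable stationary laws. Under the law tilted by $L^j$, the variables $L$ and $(1+oL)^{-n}$ are negatively correlated. So $Q(o,j)\le r_nP(o,j)$, and by symmetry $P(o,j)\le r_nQ(o,j)$.

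Restart the shared generator's count chain from $\mathrm{Bin}(n,1/2)$ with probability $\alpha=A/T$ per step, where $A$ is a constant. The stationary law gives weight $\alpha(1-\alpha)^{t-1}$ to step $t$. By the Markov chain tree theorem (Anantharam and Tsoucas, 1989), the stationary mass of a level is proportional to the sum, over spanning trees directed toward it, of the product of the transition probabilities on the tree's $n$ edges. The stationary laws under the two states therefore agree within a factor $r_n^{2n}$. Every rule based on the count thus has stationary error at least $r_n^{-2n}/2$.

Let $\bar R$ be the Bayes error of $(\bar p,\bar q)$. Its Bayes rule has stationary error at most $A\bar R+e^{-A}$. Choosing $A$ large bounds $\bar R$ away from zero uniformly over large $T$, so $R_\infty>0$.

*The floor for bounded sensors.* Write $o_k=q(k)/p(k)$, $\lambda_k=no_k$, and $\theta=1/(2B^2)$. Choose $\nu>0$ with $B^3\nu\le1/2$ and $2B(e\nu)^\theta\le1/8$. Suppose that $\lambda_0\le\theta\nu$. We prove by induction that $\lambda_k\le\nu k$ for $1\le k\le\lceil n/2\rceil$, which contradicts $o_{\lceil n/2\rceil}\ge1$.

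Consider the cut between the levels below $k$ and the rest. At a fixed point, the same $p$-mass $f_0$ crosses it in both directions, and so does the same $q$-mass $f_1$. The downward and upward flows give
$$\frac{o_k}B\le\frac{f_1}{f_0}\le Bo_{k-1}.\tag{11}$$
So $\lambda_k\le B^2\nu k$. From level $k$ the expected next count is then at most $B\lambda_k\le k/2$, and Markov's inequality gives $f_1\ge q(k)/2$.

Let $\theta k<i<k$. Lemma A.1(a) gives $q(k)\ge q(i)(\lambda_i/2)^{k-i}\,i!/k!$. The $q$-mass that level $i$ sends across the cut is therefore at most
$$q(i)\frac{(B\lambda_i)^k}{k!}\le q(k)(2B)^k\frac{\lambda_i^i}{i!}\le q(k)(2B)^k(e\nu)^{\theta k}\le8^{-k}q(k).$$
These levels together send at most $f_1/2$. At least half of $f_1$ thus comes from levels $i\le\theta k$, so $f_1\le2B\,o_{\lfloor\theta k\rfloor}f_0$. With Eq. 11 this gives
$$\lambda_k\le2B^2\lambda_{\lfloor\theta k\rfloor}\le\nu k,$$
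which completes the induction.

Hence $o_0>\theta\nu/n$. Every posterior has odds in $[o_0/B,\,B/o_0]$, so $R_\infty\ge o_0/(2B)\ge\theta\nu/(2Bn)$. ∎
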